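\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\begin{frontmatter}

\title{Parameter-free space decompositions for anisotropic elasticity and other translation-invariant energies on a clamped box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearly incompressible isotropic elasticity can be preconditioned by combining two operators that do not depend on the Lam\'e parameter. That construction needs an inf-sup condition, which fails for general anisotropic materials. We show that, on a uniform grid of $N$ cells in a clamped $d$-dimensional box, fixed subspaces can replace the fixed operators. One decomposition into windowed Fourier modes gives an additive Schwarz preconditioner with cost $O(N\log N)$ and condition number $O((\log N)^{2^d-1})$ for every positive definite system assembled from translates of a positive semidefinite element matrix. The constants are not explicit, but they depend only on $d$, the stencil width and the number of unknowns per cell. In particular, homogeneous elasticity on such grids is solved in a nearly linear number of exact arithmetic operations, uniformly in all elastic constants and without any inf-sup condition.
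\end{abstract}

\end{frontmatter}

\section{Introduction}
This work concerns solvers for linear elasticity whose cost does not depend on the material. The displacement $\mathbf u$ of a homogeneous body $\Omega\subset\R^d$, clamped along its boundary and loaded by a force $\mathbf f$, satisfies
\begin{equation}\label{e:elasticity}
-\operatorname{div}\big(\mathcal C\,\varepsilon(\mathbf u)\big)=\mathbf f\quad\text{in }\Omega,\qquad \mathbf u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\varepsilon(\mathbf u)$ is the symmetric gradient. The elasticity tensor $\mathcal C$ is a constant, symmetric positive definite map on symmetric matrices, with 21 independent entries when $d=3$. If some of its eigenvalues are much larger than the others, the material approaches an internal constraint, such as incompressibility or inextensibility along a family of fibers.

For the isotropic operator $A_\lambda$ with energy $\|\varepsilon(\mathbf u)\|^2+\lambda\|\operatorname{div}\mathbf u\|^2$, Adler, Hu, Li and Zikatanov~\cite{AHLZ} proved the spectral equivalence
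\begin{equation}\label{e:ahlz}
A_\lambda^{-1}\eqsim\frac{\lambda}{1+\lambda}PA_0^{-1}+\frac1{1+\lambda}A_0^{-1},
\end{equation}
where $P$ is the energy projection onto divergence-free fields. The formula is exact under periodic conditions, and the inf-sup condition carries it to bounded domains. Robust multigrid and subspace correction methods~\cite{Sch,LWXZ,FZ} also use knowledge of the constraint, through a decomposition of its kernel. The geometry-robust preconditioners of~\cite{SKKM,XXG} are specific to the divergence as well. For other constraints, \eqref{e:ahlz} fails. With $\partial_1u_1$ in place of $\operatorname{div}\mathbf u$, the periodic problem has relative eigenvalues of order $\xi_1^2/|\xi|^2$, and these accumulate at zero. The Fourier transform still inverts every periodic problem exactly. The question is whether this fact has a counterpart in the presence of a boundary, for all materials at once.

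On a uniform grid in a box, \eqref{e:elasticity} leads to a banded multilevel block Toeplitz matrix. Multigrid theory for such matrices~\cite{FS,BDFF} treats symbols that are singular at isolated points, with constants depending on the symbol. Preconditioners from the usual trigonometric matrix algebras are in general not optimal~\cite{NSV}. The reduction to graph Laplacians in~\cite{BHV} applies to scalar diffusion. The general method that is uniform in the coefficients is nested dissection~\cite{Geo}, which takes $O(N^{3/2})$ operations for $d=2$ and $O(N^2)$ for $d=3$. Known fast matrix multiplication lowers these exponents but leaves them above one. To our knowledge, no nearly linear bound was available that is uniform in $\mathcal C$.

The main result, Theorem~\ref{t:main}, gives such a bound on a clamped box with a uniform grid. It holds for every positive definite energy assembled from translates of one positive semidefinite element matrix. We cover the box by rectangles that shrink toward its faces. To each rectangle and each frequency we attach a subspace of bounded dimension, spanned by a few shifts of a modulated window. These subspaces are the same for all energies with a given stencil width and number of unknowns per cell. Solving exactly on each of them gives condition number $O((\log N)^{2^d-1})$ at the cost of fast Fourier transforms. The constants, including the number of shifts, come from a compactness argument and are not explicit. Operations are counted in exact arithmetic.

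The obstacle is that multiplication by a cutoff function violates the constraints hidden in the energy. We instead write a field, near each frequency, in terms of potentials, and we cut the potentials. The two ingredients are: (1) a division theorem for polynomial matrices whose constants do not depend on their coefficients; and (2) an induction over the coordinates that prevents the resulting cutoffs from leaking through the boundary. The first combines Douady's flatness and privilege argument~\cite{Dou} with the ultraproduct method for uniform bounds~\cite{vdDS,Asc}, and is globalized as in H\"ormander's proof~\cite[Section~7.6]{Hor} of Ehrenpreis' theorem~\cite{Ehr}. Approximate diagonalization on boxes in phase space is a classical idea, see~\cite{Fef}.

Section~\ref{sec:notation} introduces the energies and the subspaces. Section~\ref{sec:division} contains the division estimates, and Section~\ref{sec:cutoff} uses them to construct stable splittings. The preconditioner and its application to elasticity are in Section~\ref{sec:spectral}, followed by concluding remarks in Section~\ref{sec:conclusion}.

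\section{Preliminaries and Notation}\label{sec:notation}
Fix integers $d,m,r\ge1$. A grid function is a map $u:\Z^d\to\C^m$, the norm $\|\cdot\|$ is that of $\ell^2(\Z^d)$, and $(S_ju)(x)=u(x-e_j)$. Let $u[x]$ be the vector of the values $u(x-\alpha)$, $\alpha\in\{0,\dots,r\}^d$. For a Hermitian positive semidefinite matrix $\mathsf K$ of order $m(r+1)^d$, define
\begin{equation}\label{e:form}
a(u,v)=\sum_{x\in\Z^d}v[x]^*\,\mathsf K\,u[x].
\end{equation}
Then $a(u,u)=\|G(S)u\|^2$, where $G(z)$ is $\mathsf K^{1/2}$ times the block column $(z^\alpha I_m)_\alpha$.

Let $n_j\ge1$ be integers and $\sigma_{ij}\in\{0,1\}$. We call $u$ \emph{clamped in $x_j$} if $u_i(x)=0$ unless $\sigma_{ij}\le x_j\le n_j$. The offsets $\sigma_{ij}$ account for the different positions of finite-element nodes in a cell. Let $V$ be the space of functions clamped in all coordinates, and let $A$ be the Hermitian operator on $V$ that represents $a$. Set
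\[
N=n_1\cdots n_d,\qquad L=\log(2+\max_jn_j).
\]
Constants in $\lesssim$ depend on $d,m,r$ and on the auxiliary parameters $t,\epsilon,w,q$ when these occur. They never depend on $\mathsf K$, on the $n_j$, or on the scales $\ell_j$ introduced below.

\subsection{The subspaces}
Let $w$ and $q$ be positive integers. The family $\mathcal I(n)$ contains two \emph{boundary intervals}, $[0,w]\cap[0,n]$ and $[n-w,n]\cap[0,n]$. If $n\ge8$, it also contains the \emph{interior intervals}
\[
[\ell,4\ell],\quad[n-4\ell,n-\ell]\quad(\ell=2^k,\ 1\le\ell<\bar\ell),\qquad[\bar\ell,n-\bar\ell],
\]
where $\bar\ell$ is the largest power of two not exceeding $n/8$. The scale $\ell_I$ of an interior interval is its distance from $\{0,n\}$, and its length is at most $14\ell_I$. We write $I^\epsilon$ for its closed $\epsilon\ell_I$-neighborhood. For a boundary interval, $I^\epsilon=I$. The sets $I^{3/4}+[0,r]$ have overlap bounded in terms of $r$.

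Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. For an interior interval, put
\[
\chi_I(x)=\chi\big(\operatorname{dist}(x,I)/\ell_I\big),\qquad\Theta_I=\frac{2\pi}{16\ell_I}\{0,\dots,16\ell_I-1\}.
\]
For a boundary interval, put $\Theta_I=\{0\}$. An interior interval is \emph{long} if $\ell_I\ge4q$. For $\theta\in\Theta_I$, let
\[
W_{I,\theta}=\begin{cases}\operatorname{span}\{e^{-i\theta x}\ch i_I(x-k):0\le k\le q\}&\text{if $I$ is long},\\ \text{all functions on $\Z$ supported in $I^{3/4}$}&\text{otherwise}.\end{cases}
\]
For $R=I_1\times\dots\times I_d$ with $I_j\in\mathcal I(n_j)$, and $\theta\in\prod_j\Theta_{I_j}$, define
\begin{equation}\label{e:subspaces}
V_{R,\theta}=V\cap\big(\C^m\otimes W_{I_1,\theta_1}\otimes\dots\otimes W_{I_d,\theta_d}\big).
\end{equation}
There are at most $8^dN$ such spaces, and their dimensions are bounded in terms of $d,m,w,q$.

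\subsection{Weighted energies}
In this subsection and in Sections~\ref{sec:division} and~\ref{sec:cutoff}, we assume that $\mathsf K$ is positive definite. Then there is a constant matrix $E$ with $EG(z)=I_m$. No bound on $E$ is ever used.

In the induction, each coordinate is either \emph{clamped}, \emph{bounded} or \emph{one-sided}. The three index sets are $J_c$, $J_b$ and $J_o$. Each $j\in J_b\cup J_o$ has an integer scale $\ell_j\ge1$, and we write $y_j=x_j/\ell_j$. For $t\ge1$, we call $u$ \emph{$t$-admissible} if:
\begin{itemize}
\item it is clamped in $x_j$ for $j\in J_c$;
\item it is supported in $x_j\in X_j$ for $j\in J_b$, where $X_j$ is an interval of length at most $t\ell_j$;
\item it is supported in $y_j\ge-t$ for $j\in J_o$, and
\[
\E_t(u):=\sum_x\exp\Big(-2t\sum_{j\in J_o}y_j\Big)\,|G(S)u(x)|^2<\infty.
\]
\end{itemize}
We write $X_j^\epsilon$ for the closed $\epsilon\ell_j$-neighborhood of $X_j$. A $t$-admissible function is $t'$-admissible for $t'\ge t$, with $\E_{t'}(u)\le C(d,t')\E_t(u)$. We use this to increase $t$ without comment.

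Suppose that $j\notin J_o$ and that $u$ is supported on at most $k$ values of $x_j$. We may then \emph{absorb} this coordinate. Take the pairs $(i,x_j)$ for which $u_i$ does not vanish identically on the corresponding hyperplane, and regard them as the components of a grid function of the other $d-1$ variables. The energy is again of the form~\eqref{e:form}, with a positive definite element matrix and at most $km$ components, and $\E_t$ is unchanged. Any function constructed in the reduced setting keeps the support and the clamping in $x_j$.

Finally, let $|\ell|=\ell_1\cdots\ell_d$ and $\mathcal B=2\pi\prod_j\{0,\dots,\ell_j-1\}$. For a half-open unit cube $Q$ and smooth functions $\phi_\beta$,
\begin{equation}\label{e:bessel}
\sum_{x:\,y\in Q}\Big|\sum_{\beta\in\mathcal B}e^{-i\beta\cdot y}\phi_\beta(y)\Big|^2\lesssim|\ell|\sum_{\beta\in\mathcal B}\|\phi_\beta\|^2_{C^d(Q)}.
\end{equation}
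Indeed, by Sobolev's inequality each term on the left is bounded by a constant times the squared $H^d(Q)$ norm of $y'\mapsto\sum_\beta e^{-i\beta\cdot y}\phi_\beta(y')$. Summing over $x$ and using the orthogonality of the characters gives~\eqref{e:bessel}.

\section{Uniform division and local potentials}\label{sec:division}
A matrix $T$ over $\C[\omega]=\C[\omega_1,\dots,\omega_d]$ has \emph{size at most $s$} if its numbers of rows and columns, and its degree in each variable, are at most $s$. We write $|T|$ for the largest modulus of its coefficients and $\im T$ for the module generated by its columns. Let $\Delta(b,\rho)$ be the open polydisc with center $b$ and all radii equal to $\rho$. We use the following classical facts.
\begin{enumerate}
\item[(F1)] The kernel of $T$ over $\C[\omega]$ is generated by a matrix whose size is bounded in terms of $s$ and $d$ \cite{Her,vdDS}.
\item[(F2)] That matrix also generates the kernel of $T$ on holomorphic germs at every point. A holomorphic function on a polydisc whose germs all lie in the image of $T$ equals $TU$ with $U$ holomorphic there \cite[Chapter~VII]{Hor}.
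\item[(F3)] Let $\Phi$ be plurisubharmonic on a convex open subset of $\C^d$, and let $Z$ be a $\bar\partial$-closed $(0,k)$-form there, $k\ge1$, with $\int|Z|^2e^{-2\Phi}<\infty$. Then $Z=\bar\partial Y$ with $\int|Y|^2e^{-2\Phi}(1+|\zeta|^2)^{-2}\le\int|Z|^2e^{-2\Phi}$ \cite[Theorem~4.4.2]{Hor}.
\end{enumerate}

The next lemma takes the place of the inf-sup condition. It is proved in \ref{apx:division}.

\begin{lemma}\label{l:local}
For every $s$ there is an integer $D=D(s,d)\ge s$ with the following property. Each $T$ of size at most $s$ admits a matrix $g$ of size at most $D$, with $|g|\le D$ and columns in $\im T$, such that for every holomorphic $U$ on $\Delta(0,1)$ there is a holomorphic $h$ on $\Delta(0,1/D)$ satisfying
\[
TU=gh,\qquad\sup_{\Delta(0,1/D)}|h|\le D\sup_{\Delta(0,1)}|TU|.
\]
\end{lemma}

For example, let $TU=(\sqrt\lambda\,\omega\cdot U,\,U)$ with $d=2$ and $\lambda$ large. The normalized columns of $T$ must be supplemented by $(0,\omega_2,-\omega_1)$. The coefficient of this extra column is the stream function.

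Let $T^\sharp$ be a matrix whose columns form an orthonormal basis, with respect to the coefficients, of the elements of $\im T$ of degree at most $D$ in each variable. Then $\im T^\sharp=\im T$, $|T^\sharp|\le1$, and the size of $T^\sharp$ is bounded in terms of $s$ and $d$.

For the rest of this section, $J_c=\emptyset$. Write $\zeta=\xi+i\eta\in\C^d$ and
\[
\omega_j(\zeta)=\ell_j\big(e^{i\zeta_j/\ell_j}-1\big),\qquad\psi(\zeta)=\log(1+|\zeta|^2)+|\eta|_1 .
\]
The function $\psi$ is plurisubharmonic and Lipschitz. Define
\[
\mathcal T_t=\{\zeta:\eta_j>t\text{ for }j\in J_o\},\qquad\|F\|_{t,\Phi}^2=\int_{\mathcal T_t}|F|^2e^{-2\Phi}.
\]

\begin{lemma}\label{l:global}
There is $\nu=\nu(s,d)$ such that the following holds. Let $T$ have size at most $s$, let $\Phi$ be plurisubharmonic and Lipschitz on $\C^d$, and let $F=T(\omega(\zeta))U$ with $U$ holomorphic on $\mathcal T_t$ and $\|F\|_{t,\Phi}<\infty$. Then $F=T^\sharp(\omega(\zeta))h$ for a holomorphic $h$ on $\mathcal T_{t+2}$ with
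\[
\|h\|_{t+2,\Phi+\nu\psi}\le C\|F\|_{t,\Phi}.
\]
Here $C$ depends only on $s$, $d$ and the Lipschitz constant of $\Phi$.
\end{lemma}

\begin{proof}
The exponent $\nu$ may increase during the proof, but it depends only on $s$ and $d$.

\emph{Local estimate.} Let $b\in\C^d$ and $0<\rho\le1$. Let $F'$ be holomorphic on $\Delta(b,\rho)$, with germs in the image of $T(\omega(\cdot))$. We claim that
\begin{equation}\label{e:local}
F'=T^\sharp(\omega)h'\quad\text{on }\Delta\big(b,\rho/(8D)\big),\qquad\sup|h'|\le C_\rho e^{\nu\psi(b)}\sup_{\Delta(b,\rho)}|F'|.
\end{equation}
Put $\tau_j=e^{-\operatorname{Im}b_j/\ell_j}$. On the disc $|\zeta_j-b_j|<\rho$, the map $\omega_j$ is injective and $|\omega_j(\zeta)-\omega_j(b)|\le2\tau_j|\zeta_j-b_j|$. By Koebe's theorem, its image contains the disc of radius $\tau_j\rho/4$ about $\omega_j(b)$. Apply (F2) and Lemma~\ref{l:local} in the variables $4(\omega_j-\omega_j(b))/(\tau_j\rho)$.

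As polynomials in $\omega$, the columns of the resulting $g$ lie in $\im T$ and have degree at most $D$ in each variable. Their coefficients are at most
\[
C\prod_j\Big(1+\frac{4(1+|\omega_j(b)|)}{\tau_j\rho}\Big)^D\le C_\rho e^{\nu\psi(b)} .
\]
Thus $g=T^\sharp X$ with a constant matrix $X$ obeying a bound of the same form. This proves~\eqref{e:local}.

\emph{Comparison of the local solutions.} By (F1), we can choose $g_0=T^\sharp$ and $g_{k+1}=T_{k+1}^\sharp$, where $T_{k+1}$ generates $\ker g_k$, so that $g_0,\dots,g_{d+1}$ have bounded size. Let $D'$ be the largest of the constants $D$ involved, and put $\rho_k=(16D')^{-k-1}$. From now on, $g_k$ stands for $g_k(\omega(\zeta))$.

Consider tuples $(b_0,\dots,b_k)$ in $\mathcal T_{t+1}$, $k\le d$, whose points are at mutual distance at most $\rho_d/2$ in the maximum norm. We construct holomorphic $h^k_{b_0\dots b_k}$ on $\Delta(b_0,\rho_k)$ with
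\[
g_0h^0_{b_0}=F,\qquad g_{k+1}h^{k+1}=\delta h^k,\quad\text{where}\quad(\delta h^k)_{b_0\dots b_{k+1}}=\sum_i(-1)^ih^k_{b_0\dots\widehat{b_i}\dots b_{k+1}}.
\]
For $h^0$, use \eqref{e:local} with $\rho=1/2$. Given $h^k$, the function $\delta h^k$ is holomorphic on $\Delta(b_0,\rho_k/2)$. It is annihilated by $g_k$, because $F-F=0$ when $k=0$ and $\delta\delta=0$ when $k\ge1$. Hence (F2) and~\eqref{e:local} give $h^{k+1}$. By induction,
\[
\sup|h^k_{b_0\dots b_k}|\le Ce^{\nu\psi(b_0)}\max_i\sup_{\Delta(b_i,1/2)}|F|.
\]

\emph{Gluing.} Take a partition of unity $\{\pi_b\}$ on $\C^d$ made of lattice translates of one smooth function, with $\operatorname{supp}\pi_b\subset\Delta(b,\rho_d/4)$. On $\mathcal T_{t+2}$, define
\[
Z_k=\sum_{b_0,\dots,b_k}h^k_{b_0\dots b_k}\,\pi_{b_0}\,\bar\partial\pi_{b_1}\wedge\dots\wedge\bar\partial\pi_{b_k}.
\]
Since $\sum\pi_b=1$ and $\sum\bar\partial\pi_b=0$, we have $g_0Z_0=F$ and $\bar\partial Z_k=g_{k+1}Z_{k+1}$ for $k<d$. Also $\bar\partial Z_d=0$ for reasons of degree. The mean value inequality gives $|Z_k(\zeta)|\le Ce^{\nu\psi(\zeta)}\|F\|_{L^2(\Delta(\zeta,2))}$, so
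\[
\|Z_k\|_{t+2,\Phi+\nu\psi}\le C\|F\|_{t,\Phi}.
\]
Set $Y_d=0$, and use (F3) to solve $\bar\partial Y_{k-1}=Z_k-g_{k+1}Y_k$ for $k=d,\dots,1$. Each right-hand side is closed, because consecutive matrices $g_k$ have product zero. Since $|g_k(\omega(\zeta))|\le Ce^{\nu\psi(\zeta)}$, each step increases $\nu$ by a bounded amount. Then $h=Z_0-g_1Y_0$ is holomorphic, satisfies $g_0h=F$, and obeys the stated bound.
\end{proof}

We now return to grid functions. Define the scaled differences $\D_j\phi(y)=\ell_j(\phi(y-e_j/\ell_j)-\phi(y))$. They are bounded by the corresponding derivatives, uniformly in $\ell_j$. For $\beta\in\mathcal B$, let $G_\beta(\omega)$ be $G(z)$ evaluated at $z_j=e^{i\beta_j/\ell_j}(1+\omega_j/\ell_j)$. Then
\begin{equation}\label{e:modulation}
G(S)\big(e^{-i\beta\cdot y}\phi(y)\big)=e^{-i\beta\cdot y}\,G_\beta(\D)\phi(y).
\end{equation}

\begin{lemma}\label{l:potentials}
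There is an integer $\kappa=\kappa(d,m,r)\ge1$, independent of $t$, such that every $t$-admissible $u$ with $J_c=\emptyset$ has a representation
\begin{equation}\label{e:potentials}
u(x)=\sum_{\beta\in\mathcal B}e^{-i\beta\cdot y}\,p_\beta(\D)\phi_\beta(y).
\end{equation}
The polynomial matrices $p_\beta$ have size at most $\kappa$, and $|G_\beta p_\beta|\le1$. The potentials $\phi_\beta$ are smooth. They are supported where $y_j\ge-t-\kappa$ for $j\in J_o$ and $\ell_jy_j\in X_j^\kappa$ for $j\in J_b$. Moreover, there are numbers $\mu_\beta\ge0$ such that, for every multi-index $\alpha$,
\begin{equation}\label{e:amplitudes}
|\partial^\alpha\phi_\beta(y)|\le C_\alpha\,\mu_\beta\exp\Big((t+3)\sum_{j\in J_o}y_j\Big),\qquad|\ell|\sum_\beta\mu_\beta^2\lesssim\E_t(u),
\end{equation}
where $C_\alpha$ depends only on $\alpha,d,m,r,t$.
\end{lemma}

\begin{proof}
After an integer translation, $X_j/\ell_j\subset[-1,t+1]$ for $j\in J_b$. Let $f=G(S)u$ and $\widehat f(\zeta)=\sum_xf(x)e^{i\zeta\cdot y}$. Both $\widehat f$ and $\widehat u=E\widehat f$ are holomorphic on $\mathcal T_t$ and $2\pi\ell_j$-periodic in $\xi_j$, and
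\[
\widehat f(\beta+\zeta)=G_\beta(\omega(\zeta))\,\widehat u(\beta+\zeta).
\]
Introduce the convex function
\[
\Phi_0(\eta)=t\sum_{j\in J_o}|\eta_j|+\sum_{j\in J_b}\max\{-\eta_jy_j:\ \ell_jy_j\in X_j^r\}.
\]
By Parseval's identity, the integral of $|\widehat f(\xi+i\eta)|^2$ over one period is at most $(2\pi)^d|\ell|e^{2\Phi_0(\eta)}\E_t(u)$ in $\mathcal T_t$. Set $\Phi=\Phi_0+\frac{d+1}2\log(1+|\zeta|^2)$. Periodicity and the bound
\[
\sum_{\beta\in2\pi\Z^d}(1+|\zeta-\beta|^2)^{-d-1}\lesssim(1+|\eta|)^{-d-2}
\]
then give
\[
\sum_{\beta\in\mathcal B}\|\widehat f(\beta+\cdot)\|_{t,\Phi}^2\lesssim|\ell|\,\E_t(u).
\]
The second estimate in~\eqref{e:amplitudes} therefore holds with $\mu_\beta=|\ell|^{-1}\|\widehat f(\beta+\cdot)\|_{t,\Phi}$.

By Lemma~\ref{l:global} and the mean value inequality,
\[
\widehat f(\beta+\zeta)=G_\beta^\sharp(\omega(\zeta))h_\beta(\zeta),\qquad|h_\beta(\zeta)|\lesssim|\ell|\mu_\beta e^{\Phi(\zeta)+\nu\psi(\zeta)}
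\]
on the closure of $\mathcal T_{t+3}$, with $\nu=\nu(d,m,r)$. Let $\vartheta(\zeta)=\int\varrho(y)e^{i\zeta\cdot y}dy$, where $\varrho\in C_c^\infty((-1,1)^d)$ and $\varrho(0)=1$. Then $|\vartheta(\zeta)|\le C_k(1+|\zeta|)^{-k}e^{|\eta|_1}$ for every $k$. Poisson's formula gives $\sum_{\beta\in2\pi\Z^d}\vartheta(\zeta-\beta)=1$. Define
\[
\phi_\beta(y)=\frac1{(2\pi)^d|\ell|}\int_{\R^d}\vartheta(\zeta)h_\beta(\zeta)e^{-i\zeta\cdot y}\,d\xi .
\]
By Cauchy's theorem, this is independent of $\eta$ as long as $\eta_j\ge t+3$ for $j\in J_o$. Hence
\[
|\partial^\alpha\phi_\beta(y)|\le C_\alpha\mu_\beta\exp\big(\eta\cdot y+\Phi_0(\eta)+(\nu+1)|\eta|_1\big).
\]
Letting $\eta_j\to+\infty$, and also $\eta_j\to-\infty$ for $j\in J_b$, gives the support statements when $\kappa\ge r+\nu+1$. Taking $\eta_j=t+3$ on $J_o$ and $\eta_j=0$ on $J_b$ gives the first estimate in~\eqref{e:amplitudes}.

Now insert the partition $\sum\vartheta(\zeta-\beta)=1$ into the inversion formula for $\widehat f$ over one period, and unfold the integral. The result is
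\[
f(x)=\sum_{\beta\in\mathcal B}e^{-i\beta\cdot y}G_\beta^\sharp(\D)\phi_\beta(y).
\]
Put $p_\beta=EG_\beta^\sharp$, which has bounded size. The columns of $G_\beta^\sharp$ lie in $\im G_\beta$ and $EG_\beta=I_m$, so $G_\beta p_\beta=G_\beta^\sharp$. Multiplying the last display by $E$ proves~\eqref{e:potentials}.
\end{proof}

The matrices $p_\beta$ may be arbitrarily large. By~\eqref{e:modulation}, however, only $G_\beta p_\beta$ enters the energy.

\section{Cutoffs and stable splittings}\label{sec:cutoff}
We first cut in one coordinate, while allowing the support to grow slightly in the others.

\begin{lemma}\label{l:cut}
Given $d,m,r,t$ and $0<\epsilon\le1$, there is $t'$ with the following property. Let $J_c=\emptyset$, $1\in J_o$ and $\ell_1\ge t'$. For each $t$-admissible $u$ there is a $t'$-admissible $v$, supported in $x_j\in X_j^\epsilon$ for $j\in J_b$, such that
\[
v=u\ \text{ for }x_1\le\ell_1,\qquad v=0\ \text{ for }x_1\ge2\ell_1,\qquad\E_{t'}(v)\lesssim\E_t(u).
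\]
\end{lemma}

\begin{proof}
We use induction on $|J_b|$, for all $d$ and $m$ simultaneously. If $\epsilon\ell_j<2\kappa$ for some $j\in J_b$, then $X_j$ contains at most $1+2\kappa t/\epsilon$ integers. In that case we absorb $x_j$ and apply the induction hypothesis.

Otherwise, replace each $\ell_j$ with $j\in J_b$ by $\lfloor\epsilon\ell_j/(2\kappa)\rfloor$. For the new scales, $u$ is $t_1$-admissible with $t_1=4\kappa t/\epsilon$. Apply Lemma~\ref{l:potentials} and set
\[
v(x)=\sum_\beta e^{-i\beta\cdot y}\,p_\beta(\D)\big(\chi(y_1-1)\phi_\beta\big)(y).
\]
The operator $p_\beta(\D)$ uses only the values at $x-\alpha$ with $0\le\alpha_j\le\kappa$. Thus $v=u$ for $x_1\le\ell_1$, and $v=0$ for $x_1\ge2\ell_1$ provided $\ell_1\ge2\kappa$. In each bounded coordinate, the support grows by at most $2\kappa$ times the new scale, so it stays in the original $X_j^\epsilon$.

By \eqref{e:modulation}, \eqref{e:amplitudes} and~\eqref{e:bessel}, the sum of $|G(S)v|^2$ over $y\in k+[0,1)^d$, $k\in\Z^d$, is
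\[
\lesssim\exp\Big(2(t_1+3)\sum_{j\in J_o}k_j\Big)\E_t(u).
\]
Among the cubes that contribute, $k_j$ takes boundedly many values for $j\in J_b$ and is bounded below for $j\in J_o$. Summation proves the lemma with $t'=t_1+4\kappa+4$.
\end{proof}

The next lemma removes the growth of the support at the boundary. Before cutting in $x_1$, we split the function in the other coordinates, so that each piece either has room to grow or is thin. This preliminary splitting may leak into $x_1<0$. The leaks cancel when the pieces are added, because the cut does not change them.

\begin{lemma}\label{l:boxes}
Given $d,m,r,t$ and $0<\epsilon\le1/8$, there are $t'$ and $w$ such that every $t$-admissible $u$ splits as $u=\sum_Ru_R$, with $R=(I_j)_{j\in J_c}$ and $I_j\in\mathcal I(n_j)$, as follows. Each $u_R$ is $t'$-admissible, and is supported in $x_j\in I_j^\epsilon$ for $j\in J_c$ and in $x_j\in X_j^\epsilon$ for $j\in J_b$. With $k=|J_c|$,
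\[
\sum_R\E_{t'}(u_R)\lesssim L^{2^k-1}\E_t(u).
\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all values of the other parameters simultaneously. The case $k=0$ is trivial. The conclusion persists when $t'$ or $w$ is increased, so we may take maxima over finitely many cases. Suppose that $1\in J_c$, and write $\Gamma=L^{2^{k-1}-1}$.

\emph{Step 1: a cutoff that preserves the clamping.} Let $\ell\le n_1/8$ be a power of two. Declare $x_1$ one-sided, with scale $\ell$. This does not increase $\E_t(u)$, since $G(S)u$ vanishes for $x_1<0$. The induction hypothesis with $\epsilon/4$ gives $u=\sum_{R'}u_{R'}$, where $R'$ refers to the other $k-1$ clamped coordinates. The sum of the weighted energies is $\lesssim\Gamma\E_t(u)$, and the width of the boundary intervals is bounded independently of $\ell$.

Fix $R'$. Absorb the coordinates in which it has a boundary interval. Declare each of its other coordinates bounded, with interval $I_j^{\epsilon/4}$ and scale $\ell_{I_j}$. No clamped coordinate remains. Thus Lemma~\ref{l:cut} applies with $\epsilon/4$ whenever $\ell\ge\ell_*$, where $\ell_*$ is a power of two depending only on $d,m,r,t,\epsilon$.

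Call the result $v_{R'}$. It is clamped in each $x_j$ with $j\in J_c\setminus\{1\}$, either because $x_j$ was absorbed or because $I_j^{\epsilon/2}\subset(0,n_j)$. The sum $v_\ell=\sum_{R'}v_{R'}$ satisfies
\[
v_\ell=u\ \text{ for }x_1\le\ell,\qquad v_\ell=0\ \text{ for }x_1\ge2\ell.
\]
In particular, it is clamped in $x_1$ too. On the support of $G(S)v_\ell$ we have $0\le x_1\le2\ell+r$, so the weight in $x_1$ is bounded below there and can be dropped. By the bounded overlap of the intervals,
\begin{equation}\label{e:sharp}
\E_{t_1}(v_\ell)\lesssim\Gamma\,\E_t(u)
\end{equation}
for a bounded $t_1$ and the original set $J_o$. In the original bounded coordinates, $v_\ell$ is supported in $X_j^{\epsilon/2}$.

The reflection $x_1\mapsto n_1-x_1$ preserves the class~\eqref{e:form}. The same construction therefore gives $v'_\ell$ satisfying~\eqref{e:sharp}, equal to $u$ for $x_1\ge n_1-\ell$ and to zero for $x_1\le n_1-2\ell$.

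\emph{Step 2: splitting in $x_1$.} Take $w\ge8\ell_*$. If $n_1<8\ell_*$, assign all of $u$ to a boundary interval. Otherwise, write $u$ as the sum of the following functions, with $\ell$ running over the powers of two in $[\ell_*,\bar\ell)$:
\[
v_{\ell_*},\qquad v'_{\ell_*},\qquad v_{2\ell}-v_\ell,\qquad v'_{2\ell}-v'_\ell,\qquad u-v_{\bar\ell}-v'_{\bar\ell}.
\]
They are supported in distinct members of $\mathcal I(n_1)$. There are $O(L)$ of them, so the sum of their weighted energies is $\lesssim L\Gamma\E_t(u)$.

\emph{Step 3: splitting in the other coordinates.} For a piece in a boundary interval, absorb $x_1$, which takes at most $8\ell_*$ values on its support. For a piece in an interior interval $I$, declare $x_1$ bounded, with $X_1=I$ and scale $\ell_I$. Apply the induction hypothesis with $\epsilon/2$ to each piece. The resulting functions are clamped and have the required supports. The total factor is $L\Gamma^2=L^{2^k-1}$.
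\end{proof}

It remains to split each piece in frequency. Write $R^\epsilon=\prod_jI_j^\epsilon$.

\begin{lemma}\label{l:frequencies}
Given $d,m,r,w$, there is $q_0$ such that, for $q\ge q_0$, every $u\in V$ supported in $R^{1/8}$ splits as
\[
u=\sum_\theta u_\theta,\qquad u_\theta\in V_{R,\theta},\qquad\sum_\theta a(u_\theta,u_\theta)\lesssim a(u,u).
\]
\end{lemma}

\begin{proof}
We use induction on $d$, for all $m$. There is nothing to prove if no coordinate remains. Let $b$ be the least power of two with $b\ge8\kappa$, and require $q\ge b$. Suppose that some $I_j$ is a boundary interval or has $\ell_{I_j}<b$. Then $W_{I_j,0}$ contains all functions supported in $I_j^{1/8}$, a set with boundedly many integers. We absorb $x_j$, take $\theta_j=0$, and apply the induction hypothesis.

Otherwise, declare all coordinates bounded, with $X_j=I_j^{1/8}$ and $\ell_j=\ell_{I_j}/b$. Apply Lemma~\ref{l:potentials} with $t=15b$. In the variable $x$, the potentials are supported in $R^{1/4}$, where $\chi_R=\prod_j\chi_{I_j}$ equals one. In the variable $y$, the support of $\chi_R$ has sides at most $15b$. Expanding $\phi_\beta$ in a Fourier series of period $16b$ gives
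\[
\phi_\beta=\chi_R\sum_{\gamma\in\frac{2\pi}{16b}\Z^d}c_{\beta,\gamma}e^{-i\gamma\cdot y},\qquad|c_{\beta,\gamma}|\le C_k\mu_\beta(1+|\gamma|)^{-k}\quad\text{for all }k.
\]
Hence $u=\sum u_{\beta,\gamma}$, where
\[
u_{\beta,\gamma}=e^{-i\beta\cdot y}p_\beta(\D)\big(\chi_Re^{-i\gamma\cdot y}c_{\beta,\gamma}\big).
\]
This function is $e^{-i\theta\cdot x}$ times a combination of shifts of $\chi_R$ by $\alpha\in\{0,\dots,\kappa\}^d$, where $\theta_j=(\beta_j+\gamma_j)/\ell_j$ modulo $2\pi$. As $\kappa\le q$ and $\kappa\le\ell_{I_j}/8$, it belongs to $V_{R,\theta}$. From~\eqref{e:modulation} and $|G_\beta p_\beta|\le1$,
\[
\|G(S)u_{\beta,\gamma}\|\lesssim|\ell|^{1/2}\mu_\beta(1+|\gamma|)^{-d-1}.
\]
Let $u_\theta$ be the sum of the terms with frequency $\theta$. For fixed $\gamma$, the map $\beta\mapsto\theta$ is injective on $\mathcal B$. Minkowski's inequality and~\eqref{e:amplitudes} now give
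\[
\Big(\sum_\theta\|G(S)u_\theta\|^2\Big)^{1/2}\le\sum_\gamma\Big(\sum_\beta\|G(S)u_{\beta,\gamma}\|^2\Big)^{1/2}\lesssim a(u,u)^{1/2}.\qedhere
\]
\end{proof}

\section{Spectral bounds and a robust preconditioner}\label{sec:spectral}
We now allow $\mathsf K$ to be semidefinite. Let $Q_{R,\theta}$ be the $\ell^2$ projection of $V$ onto the space $V_{R,\theta}$ in~\eqref{e:subspaces}, and let $A_{R,\theta}$ represent $a$ on this space. Operation counts refer to exact complex arithmetic. Roots of unity and values of $\chi$, which do not depend on $\mathsf K$, are regarded as given.

\begin{theorem}\label{t:main}
There are $w$, $q$ and $C$, depending only on $d$, $m$ and $r$, such that the following holds for all $n_j$, all $\sigma_{ij}$, and every positive semidefinite $\mathsf K$ for which $A$ is positive definite. The operator
\begin{equation}\label{e:preconditioner}
M=\sum_{R,\theta}A_{R,\theta}^{-1}Q_{R,\theta}
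\end{equation}
satisfies
\begin{equation}\label{e:main}
C^{-1}L^{-(2^d-1)}A^{-1}\le M\le CA^{-1}.
\end{equation}
It can be set up in $CN$ operations and applied in $CNL$ operations. Consequently, for $0<\epsilon<1$, preconditioned conjugate gradients solve $Au=f$ to relative accuracy $\epsilon$ in the energy norm in at most $CNL^{(2^d+1)/2}\log(2/\epsilon)$ operations.
\end{theorem}

\begin{proof}
Choose $w$ from Lemma~\ref{l:boxes}, with all coordinates clamped, $t=1$ and $\epsilon=1/8$. Then choose $q$ from Lemma~\ref{l:frequencies}.

\emph{Lower bound.} For small $\tau>0$, the form with element matrix $\mathsf K+\tau I$ lies between $a$ and $2a$ on $V$. Apply the two lemmas to this form. Their constants do not depend on $\tau$, so each $u\in V$ has a splitting
\[
u=\sum u_{R,\theta},\qquad u_{R,\theta}\in V_{R,\theta},\qquad\sum a(u_{R,\theta},u_{R,\theta})\lesssim L^{2^d-1}a(u,u).
\]
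In particular, $M$ is invertible. The additive Schwarz identity~\cite{XZ},
\begin{equation}\label{e:schwarz}
(M^{-1}u,u)=\min\Big\{\sum a(u_{R,\theta},u_{R,\theta}):\ u=\sum u_{R,\theta},\ u_{R,\theta}\in V_{R,\theta}\Big\},
\end{equation}
gives the first inequality in~\eqref{e:main}.

\emph{Upper bound.} By \eqref{e:schwarz} and the bounded overlap of the rectangles, it suffices to show for fixed $R$ that
\begin{equation}\label{e:upper}
\Big\|\sum_\theta G(S)u_\theta\Big\|^2\lesssim\sum_\theta\|G(S)u_\theta\|^2,\qquad u_\theta\in V_{R,\theta}.
\end{equation}
The components of $G(S)u_\theta$ lie in the tensor product of the spaces $W^+_{I_j,\theta_j}$, where $W^+_{I,\theta}=\sum_{k=0}^rS^kW_{I,\theta}$. For a family of subspaces, the inequality $\|\sum f_\theta\|^2\le C\sum\|f_\theta\|^2$ says that the sum of their orthogonal projections is at most $C$. This property passes to tensor products. We therefore need only check it for $f_\theta\in W^+_{I,\theta}$, in one variable.

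If $I$ is not long, there are at most $64q$ frequencies, and the inequality is clear. If $I$ is long, use the scale $\ell=16\ell_I$ and write $f_\theta=e^{-i\theta x}p_\theta(\D)\chi_I$ with $\deg p_\theta\le q+r$. By~\eqref{e:bessel},
\[
\Big\|\sum_\theta f_\theta\Big\|^2\lesssim\ell\sum_\theta|p_\theta|^2.
\]
The window $\chi_I$ is nonnegative, its sum is at least $\ell/16$, and its support has length less than $\ell$. Hence $|\widehat{\chi_I}(\xi)|\gtrsim\ell$ for $|\xi|\le1$, and Parseval's identity gives
\[
\|f_\theta\|^2\gtrsim\ell\int_{-1}^1\big|p_\theta\big(\ell(e^{i\xi/\ell}-1)\big)\big|^2d\xi\gtrsim\ell\,|p_\theta|^2 .
\]
For the last step, observe that the integral is positive and continuous on the compact set $|p_\theta|=1$, $1/\ell\in[0,1]$, where the argument of $p_\theta$ is $i\xi$ at $1/\ell=0$. This proves~\eqref{e:upper}.

\emph{Cost.} There are $O(N)$ local matrices, each of bounded order. Use the tensor-product bases formed from modulated windows on long intervals and unit vectors on the others. Each matrix entry is then a bounded sum of products of entries of $\mathsf K$, roots of unity, and autocorrelations $\sum_x\chi_I(x)\chi_I(x-k)$ with $|k|\le q+r$. All local matrices can thus be formed and inverted in $O(N)$ operations.

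For each $R$, the inner products of a vector with all local basis functions are obtained from boundedly many windowed fast Fourier transforms in the long coordinates. The same holds for the summation of the local solutions. The total size of these transforms is $O(N)$, so their cost is $O(NL)$. The last assertion follows from the standard conjugate gradient estimate.
\end{proof}

\subsection{Exact constraints}
Since \eqref{e:main} is uniform in $\mathsf K$, it survives the passage to an exact constraint. Let $b$ be a second form of type~\eqref{e:form}, with the same $d,m,r$. Let $W=\{u\in V:b(u,u)=0\}$, and let $P$ be the $a$-orthogonal projection onto $W$.

\begin{corollary}\label{c:constraints}
Under the assumptions of Theorem~\ref{t:main}, define $M_\infty$ by~\eqref{e:preconditioner} with $V_{R,\theta}\cap W$ in place of $V_{R,\theta}$. Then
\[
C^{-1}L^{-(2^d-1)}PA^{-1}\le M_\infty\le C\,PA^{-1}.
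\]
\end{corollary}

\begin{proof}
Apply \eqref{e:main} to $a+\lambda b$ and let $\lambda\to\infty$. Simultaneous diagonalization of $a$ and $b$ shows that the global inverse converges to $PA^{-1}$. In the same way, each local inverse converges to the solution operator on $V_{R,\theta}\cap W$.
\end{proof}

In this setting, the operator $PA^{-1}$ of~\eqref{e:ahlz} can therefore be applied to any fixed relative accuracy in nearly linear time, with iterates that satisfy the constraint exactly. The constraint need not be inf-sup stable.

\subsection{Discrete elasticity problems}
Divide the box $\Omega$ into $\prod_j(n_j+1)$ congruent rectangular cells, each triangulated by the same fixed pattern so that the mesh is conforming. Let $V_h\subset[H_0^1(\Omega)]^d$ be the Lagrange space of a fixed degree. Consider
\begin{equation}\label{e:discrete}
a_h(\mathbf u,\mathbf v)=\int_\Omega\mathcal C_0\varepsilon(\mathbf u):\varepsilon(\mathbf v)+\int_\Omega\mathcal C_1\Pi_h\varepsilon(\mathbf u):\Pi_h\varepsilon(\mathbf v).
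\end{equation}
Here $\mathcal C_0$ is positive definite, $\mathcal C_1$ is positive semidefinite, and both are constant. The operator $\Pi_h$ is the elementwise $L^2$ projection onto polynomials of a fixed degree. The choice $\mathcal C_1=0$ is the Galerkin method for~\eqref{e:elasticity}. The $\mathcal P_2\times\mathcal P_0$ method tested in~\cite{AHLZ} is also of this form.

\begin{corollary}\label{c:elasticity}
The conclusions of Theorem~\ref{t:main} hold for~\eqref{e:discrete}, with constants depending only on $d$, the polynomial degree and the mesh pattern. They do not depend on $\mathcal C_0$, $\mathcal C_1$ or the side lengths of the cells. Relative accuracy $\epsilon$ in the energy norm costs $O(NL^{5/2}\log(2/\epsilon))$ operations for $d=2$ and $O(NL^{9/2}\log(2/\epsilon))$ for $d=3$.
\end{corollary}

\begin{proof}
Extend the mesh periodically and the displacements by zero. Index the cells of $\Omega$ by $0\le x_j\le n_j$, and let $u(x)$ list the nodal values in the half-open cell $x$. Set $\sigma_{ij}=1$ if the node of the $i$th unknown lies on the lower $x_j$-face of its cell, and $\sigma_{ij}=0$ otherwise. This identifies the complexification of $V_h$ with $V$. The energy of cell $x$ is a positive semidefinite form in the values $u(x+\alpha)$, $\alpha\in\{0,1\}^d$, and this form is the same for every $x$. Thus $a_h$ is of type~\eqref{e:form} with $r=1$.
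\end{proof}

The same proof covers every positive definite Lagrange system whose energy density is a constant positive semidefinite quadratic form in the unknown fields and their gradients. This includes mass terms and clamped Reissner--Mindlin plates of any thickness.

\section{Concluding Remarks}\label{sec:conclusion}
Theorem~\ref{t:main} shows that, on a clamped box with a uniform grid, a nearly optimal and parameter-robust solver requires no structural knowledge of a translation-invariant element energy. The small local problems find the relevant potentials themselves. An inf-sup condition remains important for the accuracy of a discretization, and nothing here prevents locking.

The proof does not give usable values of $w$ and $q$. We have neither analyzed rounding errors nor performed numerical experiments, and we do not know whether the logarithmic factor in~\eqref{e:main} is necessary. Variable coefficients, traction conditions and general domains are not covered. Explicit values of $w$ and $q$ for three-dimensional elasticity would be the first step toward an implementation.

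\appendix
\section{Proof of Lemma~\ref{l:local}}\label{apx:division}
We use two published results.
\begin{enumerate}
\item[(F4)] If $\mathfrak o$ is a valuation ring, then every finitely generated $\mathfrak o[\omega]$-module that is torsion-free, equivalently flat, over $\mathfrak o$ is finitely presented \cite[Tag~053E]{Stacks}.
\item[(F5)] Let $\bar g$ and $\bar k$ be matrices holomorphic near $0$, with $\ker\bar g=\im\bar k$ on germs at $0$. Then $0$ has arbitrarily small compact neighborhoods $K$ with the following property. On the Banach spaces of vector functions continuous on $K$ and holomorphic in its interior, $\bar g$ has closed range and its kernel is the range of $\bar k$. This is the existence of privileged neighborhoods for the cokernel of $\bar g$ \cite[Section~7]{Dou}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{l:local}]
The assertion becomes weaker as $D$ increases. If it is false, then for each integer $n\ge s$ there is a matrix $T_n$ of size at most $s$ for which it fails with $D=n$. Padding with zeros, we may take all $T_n$ to be $s\times s$.

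Fix a nonprincipal ultrafilter on the indices. Limits and the phrase ``almost all'' refer to it. Let $\mathbb K$ be the corresponding ultrapower of $\C$, and let $\mathfrak o\subset\mathbb K$ be the ring of classes of bounded sequences. It is a valuation ring with fraction field $\mathbb K$. Its residue field is $\C$, and the residue map is the limit. The sequence $(T_n)$ defines a matrix $T$ over $\mathbb K[\omega]$. Put
\[
\mathcal N=T\,\mathbb K[\omega]^s\cap\mathfrak o[\omega]^s .
\]
The quotient $\mathfrak o[\omega]^s/\mathcal N$ is torsion-free over $\mathfrak o$. By (F4), $\mathcal N=\im g$ for a matrix $g$ over $\mathfrak o[\omega]$. Applying (F4) to $\mathcal N$ gives a matrix $k$ over $\mathfrak o[\omega]$ with $\ker g=\im k$.

Since $\mathfrak o[\omega]^s/\mathcal N$ is flat, the map $\mathcal N\otimes_{\mathfrak o}\C\to\C[\omega]^s$ is injective. Consequently, the reductions $\bar g$ and $\bar k$ satisfy $\ker\bar g=\im\bar k$ over $\C[\omega]$. By (F2), the same holds on holomorphic germs.

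The matrices $g$ and $T$ generate the same module over $\mathbb K[\omega]$. Represent $g$ and $k$ by sequences $g_n$ and $k_n$ of fixed size. Then $g_n\to\bar g$ and $k_n\to\bar k$, and for almost all $n$,
\[
g_nk_n=0,\qquad\im g_n=\im T_n .
\]

Choose $K\subset\Delta(0,1)$ as in (F5), and write $\|\cdot\|_K$ for the maximum norm on $K$. By the open mapping theorem, there is $c$ such that for each $h$ in the corresponding Banach space we can find $v$ with
\[
\|h-\bar kv\|_K\le c\|\bar gh\|_K,\qquad\|v\|_K\le c\|h\|_K .
\]
For almost all $n$, the function $h'=h-k_nv$ satisfies $g_nh'=g_nh$ and
\[
\|h'\|_K\le c\|g_nh\|_K+c\big(\|g_n-\bar g\|_K+\|k_n-\bar k\|_K\big)\|h\|_K\le c\|g_nh\|_K+\tfrac12\|h\|_K .
\]
The set of these $n$ does not depend on $h$. If $g_nh\ne0$, finitely many repetitions produce $h''$ with $g_nh''=g_nh$ and $\|h''\|_K\le3c\|g_nh\|_K$. If $g_nh=0$, take $h''=0$.

Now let $U$ be holomorphic on $\Delta(0,1)$. Since $\im g_n=\im T_n$, we have $T_nU=g_nh$ for some $h$ holomorphic on $\Delta(0,1)$. Therefore $T_nU=g_nh''$ on $K$, with
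\[
\|h''\|_K\le3c\sup_{\Delta(0,1)}|T_nU|.
\]
The neighborhood $K$, the constant $c$ and the size of $g_n$ are independent of $n$, and $|g_n|$ is bounded for almost all $n$. Thus almost all $T_n$ satisfy the assertion with one fixed $D$. Taking such an $n>D$ gives a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLZ} J. H. Adler, X. Hu, Y. Li, L. T. Zikatanov, Parameter-free preconditioning for nearly-incompressible linear elasticity, arXiv:2304.00103 (2023).

\bibitem{Sch} J. Sch\"oberl, Multigrid methods for a parameter dependent problem in primal variables, Numer. Math. 84 (1999) 97--119.

\bibitem{LWXZ} Y.-J. Lee, J. Wu, J. Xu, L. Zikatanov, Robust subspace correction methods for nearly singular systems, Math. Models Methods Appl. Sci. 17 (2007) 1937--1963.

\bibitem{FZ} S. Fu, X. Zhong, A kernel-aware two-grid preconditioner for cell-centered nearly incompressible elasticity, arXiv:2609.38871 (2026).

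\bibitem{SKKM} E. Sande, T. Koch, M. Kuchta, K.-A. Mardal, On a robust inf-sup condition for the Stokes problem in slender domains -- with application to preconditioning, arXiv:2510.24590 (2025).

\bibitem{XXG} Q. Xin, Y. Xie, S. Gong, A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning, arXiv:2611.11442 (2026).

\bibitem{FS} G. Fiorentino, S. Serra, Multigrid methods for symmetric positive definite block Toeplitz matrices with nonnegative generating functions, SIAM J. Sci. Comput. 17 (1996) 1068--1081.

\bibitem{BDFF} M. Bolten, M. Donatelli, P. Ferrari, I. Furci, A symbol-based analysis for multigrid methods for block-circulant and block-Toeplitz systems, SIAM J. Matrix Anal. Appl. 43 (2022) 405--438.

\bibitem{NSV} D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, Theoret. Comput. Sci. 315 (2004) 557--579.

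\bibitem{BHV} E. G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008) 3264--3284.

\bibitem{Geo} A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345--363.

\bibitem{Dou} A. Douady, Le probl\`eme des modules pour les sous-espaces analytiques compacts d'un espace analytique donn\'e, Ann. Inst. Fourier 16 (1966) 1--95.

\bibitem{vdDS} L. van den Dries, K. Schmidt, Bounds in the theory of polynomial rings over fields. A nonstandard approach, Invent. Math. 76 (1984) 77--91.

\bibitem{Asc} M. Aschenbrenner, Bounds and definability in polynomial rings, Q. J. Math. 56 (2005) 263--300.

\bibitem{Hor} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

\bibitem{Ehr} L. Ehrenpreis, Fourier Analysis in Several Complex Variables, Wiley-Interscience, 1970.

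\bibitem{Fef} C. L. Fefferman, The uncertainty principle, Bull. Amer. Math. Soc. 9 (1983) 129--206.

\bibitem{Her} G. Hermann, Die Frage der endlich vielen Schritte in der Theorie der Polynomideale, Math. Ann. 95 (1926) 736--788.

\bibitem{XZ} J. Xu, L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc. 15 (2002) 573--597.

\bibitem{Stacks} The Stacks Project Authors, The Stacks Project, \url{https://stacks.math.columbia.edu}.

\end{thebibliography}
\end{document}
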